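# The iteration count of the discrete-time WR-HSS method and its dependence on convection and numerical dissipation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many iterations the WR-HSS method needs for the centered-difference convection–diffusion equation. In continuous time, the classical bound, which ignores the convection, is attained for every velocity field. This changes when time is discretized by a dissipative A-stable multistep formula. Suppose that the velocity field is smooth and steady, and that all its trajectories leave the closed domain. For fixed iteration parameter, mesh Reynolds number and Courant number, we prove that the spectral radius stays away from one as the mesh size $h$ tends to zero. On simply connected planar domains and an infinite time window, the condition on the flow is also necessary. On that window we determine, up to constant factors, the least worst-case number of iterations for a fixed error reduction. At fixed mesh Reynolds and Courant numbers it has order $h^{-1+1/(2m)}$, where $2m$ is the dissipation order of the formula. This gives $h^{-1/2}$ for backward Euler and $h^{-3/4}$ for BDF2, against $h^{-1}$ for the trapezoidal rule. Under a non-grazing condition and in an explicit parameter range, we also find the leading constant and the asymptotically optimal parameter, for backward Euler and for all formulas with $m\ge2$.

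## 1. Introduction

This paper concerns the iterative solution of the unsteady convection–diffusion problem
$$
\frac{\partial u}{\partial t}-\Delta u+q\,\mathcal Au=f,\qquad \mathcal Au=w\cdot\nabla u+\tfrac12(\nabla\cdot w)\,u, \tag{1.1}
$$
with Dirichlet data on a bounded open plurirectangle $\Omega\subset\mathbb R^d$. Here $w$ is a smooth time-independent velocity field and $q\ge1$ is the strength of the convection. For incompressible flow, $\mathcal Au=\nabla\cdot(wu)$. Centered differences with mesh size $h$ give the system
$$
h^2\dot x(t)+(H+S)\,x(t)=f_h(t), \tag{1.2}
$$
where $H$ is Hermitian positive definite and $S$ is skew-Hermitian.

Bai, Golub and Ng [2] introduced the Hermitian/skew-Hermitian splitting (HSS) iteration for steady systems. Yang [16] combined it with waveform relaxation [9] by assigning the time derivative to the skew-Hermitian part. The resulting WR-HSS method with parameter $\alpha>0$ has contraction factor at most
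$$
\sigma(\alpha)=\max_{\lambda\in\lambda(H)}\left|\frac{\alpha-\lambda}{\alpha+\lambda}\right| .
$$
This bound does not involve the convection, and at best it guarantees $O(h^{-1})$ iterations.

Experiments in [2] and the analysis in [4] indicate that steady HSS does much better when convection dominates. Remark 3.1 of [16] suggests the same for WR-HSS, but the computations there leave a puzzle. With $\alpha=qh/2$, the spectral radii computed in one dimension fall below $0.7$ for large $q$. In two dimensions, the iteration counts reach several hundred. They grow under mesh refinement for some time steps and fall for another. We therefore ask: *by how much can convection accelerate the WR-HSS method, and what role does the time integrator play?*

The answer is that the acceleration is limited by the numerical dissipation of the integrator. In continuous time there is no acceleration (Theorem 2.1). For a dissipative formula and a flow that leaves $\overline\Omega$, the spectral radius has a bound below one that depends on the discretization only through $\alpha$, $qh$ and $h^2/\Delta t$ (Theorem 3.1). The spectral radius does not, however, determine the number of iterations.

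Let $\nu$ be the longest time, counted in time steps, that a particle spends in the space–time window. Let the formula damp the frequency $\omega$ at the rate $\gamma\omega^{2m}$ per step. Under the hypotheses of Theorem 4.2, the best parameter reduces the worst-case error by the factor $e^{-L}$ in
$$
(1+o(1))\,(L/\gamma)^{1/(2m)}\,\nu^{\,1-1/(2m)}
$$
iterations. Theorem 4.3 gives the order of the optimal count on the infinite window for all $q\ge1$ and all $\Delta t$. To our knowledge, no such results were available for WR-HSS, and the mesh-independent bound is new even for unpreconditioned steady HSS.

Several ingredients have a history. An initial delay related to the streamlines is known for GMRES [6, 10], and the underlying non-normality is studied in [13]. A factor $1-O(h^{1/2})$ for HSS was obtained by Fourier analysis in [3] for a different problem, the Poisson equation in saddle-point form. We use the energy identities of alternating direction methods [8, 11], exponential weights along the flow as in [5], the symbol calculus of [12], and wave packets as in [15]. An optimized exponential weight in time was recently used for Schwarz waveform relaxation in [1].

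Section 2 describes the method, and Section 3 analyzes its convergence. Section 4 determines the iteration count and the optimal parameter. Section 5 compares the theory with the data of [16], and Section 6 concludes.

**Notations:** We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $Q(X)=(\alpha I-X)(\alpha I+X)^{-1}$. Positive constants $c,C$ may depend on $\Omega$, $w$, the multistep formula, and quantities declared fixed. Otherwise they are independent of $h,q,\Delta t,\alpha$ and the window. We write $a\asymp b$ if $cb\le a\le Cb$, and $a\sim b$ if $a/b\to1$. Throughout, $h$ is smaller than such a constant.

## 2. The discrete problem and the discrete-time WR-HSS method

### 2.1. The unsteady discrete elliptic problem

Grid functions are defined on $\Omega\cap h\mathbb Z^d$ and extended by zero. Let $R=qh/2$ be the mesh Reynolds number. With sums over the $2d$ neighbors $p'$ of a grid point $p$, we put
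$$
(Hv)(p)=\sum_{p'}\big(v(p)-v(p')\big),\qquad (Sv)(p)=R\sum_{p'}w_{pp'}\,v(p'),\qquad w_{pp'}=w\Big(\frac{p+p'}2\Big)\cdot\frac{p'-p}h .
$$
For $w=(1,\dots,1)$ on the unit cube, these are the test matrices of [16].

We have $\lambda_{\min}(H)\asymp h^2$ and $2d\le\lambda_{\max}(H)\le4d$. Hence $\sigma(\alpha)\ge1-Ch$ for every $\alpha$, and $\sigma(h)\le1-ch$. Since $\sum_{p'}w_{pp'}=O(h)$ and $h^2\|v\|^2\le C(Hv,v)$, we also have
$$
\|Hv\|\le C(Hv,v)^{1/2},\qquad \|Sv\|\le CR\,(Hv,v)^{1/2}. \tag{2.1}
$$
For fixed $v\in C_c^\infty(\Omega)$, Taylor's formula gives, entry by entry,
$$
Hv=O(h^2),\qquad Sv=qh^2(\mathcal Av+O(h)),\qquad HSv=O(qh^4). \tag{2.2}
$$

We may assume that $w$ is smooth with compact support in $\mathbb R^d$, and we denote its flow by $\Phi_t$. The *exit time* is
$$
T_*=\sup\{t:\ \Phi_{[0,t]}(p)\subset\overline\Omega\ \text{ for some }p\}.
$$
The flow is *non-trapping* if $T_*<\infty$. By compactness, this means that every forward trajectory leaves $\overline\Omega$. The flow is *non-grazing* if the supremum is unchanged when $\overline\Omega$ is replaced by $\Omega$. The test problem above has both properties, with $T_*=1$.

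### 2.2. The discrete-time WR-HSS method

Consider a window of $\ell\le\infty$ time levels, and put $\mu=h^2/\Delta t$. A multistep formula with generating function $\delta(z)=\sum_{n\ge0}\delta_nz^n$ replaces $h^2\,d/dt$ by
$$
(\mathcal Dx)_j=\mu\sum_{0\le n<j}\delta_nx_{j-n},\qquad 1\le j\le\ell .
$$
The starting values are moved to the right-hand side. Fixing $R$ and $\mu$ is the same as fixing the mesh Reynolds number and the Courant number $q\Delta t/h=2R/\mu$.

We call the formula *dissipative* if $\delta$ has real coefficients, is analytic on the closed unit disc, and satisfies
$$
\delta(1)=0,\qquad\delta'(1)=-1,\qquad\Re\,\delta(e^{-i\omega})>0\quad(0<|\omega|\le\pi).
$$
Such a formula is A-stable. There are $\gamma>0$ and an integer $m\ge1$ with
$$
\delta(e^{-i\omega})=i\omega+O(\omega^2),\qquad \Re\,\delta(e^{-i\omega})=\gamma\omega^{2m}(1+O(\omega^2)). \tag{2.3}
$$
Backward Euler has $\delta=1-z$, $m=1$ and $\gamma=1/2$. BDF2 has $\delta=(1-z)+\frac12(1-z)^2$, $m=2$ and $\gamma=1/4$. Unless stated otherwise, the formula is dissipative. We write $\mathcal S=S+\mathcal D$.

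**The discrete-time WR-HSS method.** *Choose $\alpha>0$ and a starting waveform $x^{(0)}$. For $k=0,1,2,\dots$, solve*
$$
\begin{cases}(\alpha I+H)\,x^{(k+\frac12)}=(\alpha I-\mathcal S)\,x^{(k)}+f_h,\\ (\alpha I+\mathcal S)\,x^{(k+1)}=(\alpha I-H)\,x^{(k+\frac12)}+f_h.\end{cases}
$$

As in [16], an error $e$ is measured by $\|(\alpha I+\mathcal S)e\|$. The worst-case reduction after $k$ iterations is then $\|\mathcal K^k\|$, where $\mathcal K=Q(H)Q(\mathcal S)$. We fix $L>0$ and define the *iteration count*
$$
N(\alpha)=\min\{k:\ \|\mathcal K^k\|\le e^{-L}\}.
$$

For $\Re\zeta\ge0$ put $K(\zeta)=Q(H)Q(S+\zeta I)$, so that $K(0)$ describes steady HSS. The operator $\mathcal K$ is block lower triangular Toeplitz with symbol $K(\mu\delta(z))$. Therefore $\|\mathcal K^k\|$ is nondecreasing in $\ell$, and
$$
\|\mathcal K^k\|\le\max_{|\omega|\le\pi}\|K(\zeta_\omega)^k\|,\qquad\zeta_\omega=\mu\,\delta(e^{-i\omega}), \tag{2.4}
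$$
with equality for $\ell=\infty$.

**Theorem 2.1.** *For all $w$, $q$ and $\alpha$, we have $\|\mathcal K\|\le\sigma(\alpha)<1$. For the continuous-time method on $L^2(\mathbb R)$, and for the trapezoidal rule with $\ell=\infty$,*
$$
\|\mathcal K^k\|=\sigma(\alpha)^k\quad(k\ge1),\qquad\rho(\mathcal K)=\sigma(\alpha).
$$

*Proof.* If $\Re\zeta\ge0$, then $Q(S+\zeta I)$ is a contraction, so $\|K(\zeta)\|\le\|Q(H)\|=\sigma(\alpha)$. In the two special cases the frequencies fill the imaginary axis, and $\|\mathcal K^k\|=\sup_{\zeta\in i\mathbb R}\|K(\zeta)^k\|$. As $|\zeta|\to\infty$, $K(\zeta)$ tends to the Hermitian matrix $-Q(H)$. $\square$

**Remark 2.1.**

- The inequality $\rho(\mathcal K)\ll\sigma(\alpha)$ suggested in [16, Remark 3.1] cannot hold in continuous time. There, and for the trapezoidal rule on the infinite window, $\min_\alpha N(\alpha)\asymp h^{-1}$.
- The backward Euler version converges in exact arithmetic for every $\alpha>0$. This was questioned in [16, Section 5.2].

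## 3. Convergence analysis of the discrete-time WR-HSS method

We measure the error with a weight that decreases along the flow. The first lemma provides its exponent.

**Lemma 3.1.** *Let $T_*<\infty$ and $\varepsilon>0$. There is a smooth function $\phi$ with $0\le\phi\le(1+\varepsilon)T_*$, and with $w\cdot\nabla\phi<-1$ on $\overline\Omega$.*

*Proof.* Choose $T'\in(T_*,(1+\varepsilon)T_*)$ and a smooth $V\ge0$ whose zero set is $\overline\Omega$. Put
$$
e_t(p)=\exp\Big(-M\int_0^tV(\Phi_s(p))\,ds\Big),\qquad\phi_0=\int_0^{T'}e_t\,dt\in[0,T'].
$$
On $\overline\Omega$ we have $w\cdot\nabla e_t=\partial_te_t$, and so $w\cdot\nabla\phi_0=e_{T'}-1$. Since $T'>T_*$, the function $e_{T'}$ tends to zero uniformly on $\overline\Omega$ as $M\to\infty$. Take $\phi=(1+\varepsilon)T_*\phi_0/T'$ with $M$ large. $\square$

**Convergence in frequency domain.** All our improvements on the bound $\sigma(\alpha)$ rest on the next estimate.

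**Lemma 3.2.** *Let $T_*<\infty$, and fix $\varepsilon\in(0,1]$. If $0\le\eta\le c\min\{1,\alpha^2,R\}$, $\Re\zeta\ge0$ and $k\ge1$, then*
$$
\ln\|K(\zeta)^k\|\le(1+\varepsilon)\frac{T_*\eta}{qh^2}-(k-1)g+Ck\frac{\eta^2}{\alpha R^2}, \tag{3.1}
$$
*where*
$$
g=\min\left\{\frac{2\alpha(\eta+\Re\zeta)}{(1+\varepsilon)(\alpha^2+|\zeta|^2)},\ \frac{c\alpha}{1+R^2},\ \frac14\right\}.
$$

*Proof.* **Step 1: the weighted matrices.** Put $\beta=\eta/(2R)$, which is small by hypothesis. With $\phi$ from Lemma 3.1, let
$$
W=\operatorname{diag}\big(e^{\beta\phi(p)/h}\big),\qquad\hat H=WHW^{-1},\qquad\hat S=WSW^{-1}.
$$
The first term on the right of (3.1) bounds $\ln(\|W\|\,\|W^{-1}\|)$.

Write $\phi_{pp'}=(\phi(p)-\phi(p'))/h$. The Hermitian part of $\hat S$ has the entries $c_{pp'}=R\,w_{pp'}\sinh(\beta\phi_{pp'})=O(\eta)$. For small $h$ and $\beta$, and $p\in\Omega$,
$$
\sum_{p'}c_{pp'}=\eta\big(-w\cdot\nabla\phi(p)+O(h+\beta^2)\big)\ge\eta .
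$$
Summing over all edges $\{p,p'\}$ of $h\mathbb Z^d$, we obtain
$$
\Re(\hat Sv,v)=\sum_p\sum_{p'}c_{pp'}|v(p)|^2-\sum_{\{p,p'\}}c_{pp'}|v(p)-v(p')|^2\ge\eta\|v\|^2-C\eta\,(Hv,v). \tag{3.2}
$$

Put $[v]^2=(Hv,v)+\beta^2\|v\|^2$. We have $\|\hat H-H\|\le C\beta$ and $\|\hat S-S\|\le CR\beta$. The Hermitian part of $\hat H-H$ has the entries $1-\cosh(\beta\phi_{pp'})=O(\beta^2)$. With (2.1), this gives
$$
\Re(\hat Hv,v)\ge[v]^2-C\beta^2\|v\|^2,\qquad\|\hat Hv\|\le C[v],\qquad\|\hat S^*v\|\le CR\,[v]. \tag{3.3}
$$

**Step 2: linking the half steps.** Let $X=\hat S+\zeta I$ and $u_k=WK(\zeta)^ku$, where $u$ is arbitrary. Define $x_k,v_k,z_k$ by
$$
u_k=(\alpha I+X)x_k,\qquad v_k=(\alpha I-X)x_k=(\alpha I+\hat H)z_k .
$$
Then $u_{k+1}=(\alpha I-\hat H)z_k$. For $k\ge1$, adding and subtracting $u_k$ and $v_k$ gives
$$
2\alpha x_k=\alpha(z_{k-1}+z_k)+\hat H(z_k-z_{k-1}),\qquad 2Xx_k=\alpha(z_{k-1}-z_k)-\hat H(z_{k-1}+z_k).
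$$
Put $F_k=[z_{k-1}]^2+[z_k]^2$. The first identity and (3.3) imply
$$
(Hx_k,x_k)\le C(1+\alpha^{-2})F_k. \tag{3.4}
$$
Pair the second identity with $\hat Sx_k$, and move $\hat S$ onto $z_{k-1}-z_k$. By (3.3),
$$
|(Xx_k,\hat Sx_k)|\le CF_k^{1/2}\big(R\alpha\|x_k\|+\|Xx_k\|+|\zeta|\,\|x_k\|\big).
$$
Since $\zeta x_k=Xx_k-\hat Sx_k$, we also have $\|Xx_k\|^2\le|\zeta|^2\|x_k\|^2+2\Re(Xx_k,\hat Sx_k)$. Young's inequality now yields
$$
\tfrac12\big(\|u_k\|^2+\|v_k\|^2\big)=\alpha^2\|x_k\|^2+\|Xx_k\|^2\le(1+\varepsilon)(\alpha^2+|\zeta|^2)\|x_k\|^2+C(1+R^2)F_k. \tag{3.5}
$$

**Step 3: the energy balance.** By (3.2), (3.4), (3.5) and the first entry of $g$,
$$
\|u_k\|^2-\|v_k\|^2=4\alpha\Re(Xx_k,x_k)\ge g\big(\|u_k\|^2+\|v_k\|^2\big)-C\big\{g(1+R^2)+\alpha\eta(1+\alpha^{-2})\big\}F_k .
$$
For small $c$, the factor multiplying $F_k$ is at most $\alpha$. Hence
$$
(1+g)\|v_k\|^2\le(1-g)\|u_k\|^2+\alpha F_k\qquad(k\ge1). \tag{3.6}
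$$
In the other half step, $\|v_k\|^2-\|u_{k+1}\|^2=4\alpha\Re(\hat Hz_k,z_k)$ and $2\alpha z_k=v_k+u_{k+1}$. Thus (3.3) gives, with $g'=C\beta^2/\alpha$,
$$
(1-g')\|u_{k+1}\|^2+4\alpha[z_k]^2\le(1+g')\|v_k\|^2\qquad(k\ge0). \tag{3.7}
$$

We prove (3.1) with $2kg'$ as its last term. If $g'>1/4$, this follows from $\|K(\zeta)\|\le1$. Otherwise put $Y_k=\|u_k\|^2+2\alpha[z_{k-1}]^2$. By (3.6), $\|v_k\|^2\le e^{-2g}Y_k+\alpha[z_k]^2$. Inequality (3.7) then gives
$$
Y_{k+1}\le e^{4g'-2g}\,Y_k\quad(k\ge1),\qquad Y_1\le e^{4g'}\|v_0\|^2 .
$$
Finally, $\|v_0\|=\|WQ(S+\zeta I)u\|\le\|W\|\,\|u\|$ and $\|K(\zeta)^ku\|\le\|W^{-1}\|\,Y_k^{1/2}$. $\square$

**Convergence in time domain.** The rate $g$ deteriorates as $|\zeta|$ grows, unless $\Re\zeta$ grows too. A dissipative formula supplies this growth.

**Theorem 3.1.** *Let the flow be non-trapping, and put*
$$
\eta=c\min\left\{1,\ R^2,\ \frac{\alpha^2}{1+R^2},\ \frac{\alpha^{2m}}{\mu^{2m-1}}\right\}
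$$
*with $c$ sufficiently small. Then, on every window and for all $k\ge1$,*
$$
\|\mathcal K^k\|\le\exp\left\{-\frac{\eta}{4\alpha}\Big(k-2-\frac{8\alpha T_*}{qh^2}\Big)\right\},\qquad\text{and hence}\qquad\rho(\mathcal K)\le e^{-\eta/(4\alpha)} .
$$
*With the last entry of $\eta$ omitted, the same bounds hold for $K(\zeta)$ whenever $\Re\zeta\ge0$ and $|\zeta|\le\alpha$. In particular, they hold for steady HSS.*

*Proof.* For $\zeta=\zeta_\omega$, dissipativity and (2.3) give $|\zeta|^2\le C\mu^{2-1/m}(\Re\zeta)^{1/m}$. Since $\eta^{1-1/m}(\Re\zeta)^{1/m}\le\eta+\Re\zeta$,
$$
\eta|\zeta|^2\le C\mu^{2-1/m}\eta^{1/m}(\eta+\Re\zeta)\le\alpha^2(\eta+\Re\zeta).
$$
The inequality between the outer terms is obvious if $|\zeta|\le\alpha$. In both cases Lemma 3.2 applies with $\varepsilon=1$. It gives $g\ge\eta/(2\alpha)$, while $C\eta^2/(\alpha R^2)\le\eta/(4\alpha)$. Now use (2.4). $\square$

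A single stagnation point destroys this uniform bound.

**Theorem 3.2.** *Fix $R,\mu,\alpha$, let $\ell=\infty$, and let $h\to0$. If $w$ has a zero in $\overline\Omega$, then $\rho(K(0))\to1$ and $\rho(\mathcal K)\to1$. Consequently, if $d=2$ and $\overline\Omega$ is simply connected, then $\limsup\rho(\mathcal K)<1$ if and only if the flow is non-trapping. The same equivalence holds for $\rho(K(0))$.*

*Proof.* By (2.4), $\rho(\mathcal K)\ge\rho(K(0))$. Suppose that $\rho(K(0))\le\rho_0<1$ along a sequence $h\to0$. Then $|h^d\operatorname{tr}K(0)^k|\le C\rho_0^k$ for all $k$.

For $v\in\mathbb R^d$, put $\Lambda(\xi)=\sum_j(2-2\cos\xi_j)$ and
$$
f_v(\xi)=\frac{\alpha-\Lambda(\xi)}{\alpha+\Lambda(\xi)}\cdot\frac{\alpha-2iR\sum_jv_j\sin\xi_j}{\alpha+2iR\sum_jv_j\sin\xi_j},\qquad P_k(v)=\int_{[-\pi,\pi]^d}f_v(\xi)^k\,\frac{d\xi}{(2\pi)^d}.
$$
For fixed $k$,
$$
h^d\operatorname{tr}K(0)^k\longrightarrow I_k:=\int_\Omega P_k(w(p))\,dp .
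$$
This is the usual limit for locally Toeplitz matrices [14], and it can be checked directly. For a product of factors $H$ and $S$, each diagonal entry outside a boundary layer of width $O(h)$ equals its constant-coefficient value up to $O(h)$. Moreover, $Q(H)$ and $Q(S)$ are norm limits of polynomials in $H$ and $S$, uniformly in $h$. It follows that $|I_k|\le C\rho_0^k$.

We now let $k\to\infty$. All estimates are uniform for $|v|\le\max|w|$. The function $f_v$ is periodic and analytic in a strip, and $|f_v(\xi)|<1$ for real $\xi\ne0$ in the cube. Near the origin,
$$
\ln f_v(\xi)=-\tfrac2\alpha\,(\xi\cdot\xi+2iR\,v\cdot\xi)+O(|\xi|^3).
$$
Put $v'=v$ if $|v|\le k^{-2/5}$, and $v'=k^{-2/5}v/|v|$ otherwise. Shift the contour from $\xi$ to $\xi-iRv'$. The part outside a small fixed ball contributes $O(e^{-ck})$. Inside the ball, the logarithm of the integrand is
$$
-\tfrac{2k}\alpha\big\{|\xi|^2+2iR(v-v')\cdot\xi+R^2(2v\cdot v'-|v'|^2)\big\}+O(k|\xi|^3+k^{-1/5}).
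$$
For $|v|>k^{-2/5}$, this gives $|P_k(v)|\le C\exp(-ck^{1/5})$. For $|v|\le k^{-2/5}$, it gives
$$
P_k(v)=(1+o(1))\Big(\frac{\alpha}{8\pi k}\Big)^{d/2}e^{-2kR^2|v|^2/\alpha}.
$$
Since $w$ vanishes somewhere in $\overline\Omega$, the set $\{p\in\Omega:|w(p)|\le k^{-1/2}\}$ has measure at least $ck^{-d/2}$. Thus $\Re I_k\ge ck^{-d}$ for large $k$, which is a contradiction.

For the equivalence, suppose that a forward trajectory stays in a simply connected planar $\overline\Omega$. By the Poincaré–Bendixson theorem, its limit set contains a zero of $w$ or is a closed orbit, which encloses a zero. Hence the spectral radii tend to one. The other direction is Theorem 3.1. $\square$

## 4. The iteration count and the optimal parameter

In this section the flow is non-trapping. The longest stay of a particle in the space–time window is
$$
\Theta=\min\{\ell\Delta t,\ T_*/q\}.
$$
We put $\nu=\Theta/\Delta t$ and $\eta_0=h^2/\Theta=\mu/\nu$. Note that $\mu/\ell\le\eta_0$ and $qh^2\le T_*\eta_0$. We also define
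$$
\omega_*=\Big(\frac L{\gamma\nu}\Big)^{\frac1{2m}},\qquad\alpha_*=\mu\omega_*,\qquad N_0(\alpha)=\frac1{2\eta_0}\Big(\alpha+\frac{\alpha_*^2}\alpha\Big). \tag{4.1}
$$
The minimum of $N_0$ is
$$
N_*=N_0(\alpha_*)=\alpha_*/\eta_0=(L/\gamma)^{1/(2m)}\nu^{1-1/(2m)}.
$$

These quantities have the following meaning. An iteration transports a smooth error along the flow, but it moves an error of time frequency $\omega$ more slowly, by the factor $1+(\mu\omega/\alpha)^2$. Frequencies above $\omega_*$ are damped below $e^{-L}$ by the integrator before they leave. The frequency $\omega_*$ itself leaves after $N_0$ iterations. We now make this precise.

**Slowly decaying waveforms.** On a finite window we multiply norms by $(h^d/\ell)^{1/2}$, so that entrywise bounds are also norm bounds. Operator norms are unaffected.

**Lemma 4.1.** *For $s\in\mathbb R$, put $a=\alpha+is$, $\lambda=\bar a/a$, $\kappa=2\alpha/|a|^2$ and $\mathcal B=\mathcal S-isI$. Let $u=(aI+\mathcal B)x$ and $u'=(aI+\mathcal B)x'$. Then, for either sign,*
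$$
\|\mathcal Ku\mp\lambda u'\|\le|a|\,\|x'-x+\kappa\mathcal Bx\|+\|\mathcal B(x'-x)\|+\|(Q(H)\mp I)u'\|. \tag{4.2}
$$
*For any $z$,*
$$
\|(Q(H)-I)u\|\le\tfrac2\alpha\|Hu\|,\qquad\|(Q(H)+I)u\|\le2\alpha\|z\|+2\|u-Hz\|. \tag{4.3}
$$
*If $x\neq0$ and $\|\mathcal Bx\|\le\frac12|a|\,\|x\|$, then*
$$
\frac1{N(\alpha)}\le C\left(\kappa\frac{\|\mathcal Bx\|}{\|x\|}+\frac{\|(Q(H)\mp I)u\|}{\|u\|}\right). \tag{4.4}
$$
*For $\ell=\infty$, (4.4) also holds for a grid function $x$, with $S$ in place of $\mathcal S$.*

*Proof.* Since $1+\lambda=\kappa\bar a$,
$$
Q(\mathcal S)u-\lambda u'=-\bar a\,(x'-x+\kappa\mathcal Bx)-\lambda\mathcal B(x'-x).
$$
Applying the contraction $Q(H)$ gives (4.2). The bounds (4.3) follow from $Q(H)-I=-2(\alpha I+H)^{-1}H$ and $Q(H)+I=2\alpha(\alpha I+H)^{-1}$.

If $\|\mathcal Ku\mp\lambda u\|\le D\|u\|$, then telescoping gives $\|\mathcal K^k\|\ge1-kD$, and so $N(\alpha)D\ge1-e^{-L}$. Taking $x'=x$ in (4.2) proves (4.4). For the last assertion, apply the same argument to $K(0)$ and use (2.4). $\square$

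Let $b\in C_c^\infty(0,\infty)$ and $y_j=e^{i\omega j}b(j/\ell)$. Taylor's formula, the exponential decay of $\delta_n$, and $\delta'(1)=-1$ give
$$
(\mathcal Dy)_j=e^{i\omega j}\Big\{\zeta_\omega\,b(j/\ell)+\frac\mu\ell\big(b'(j/\ell)+O(|\omega|+1/\ell)\big)\Big\}, \tag{4.5}
$$
uniformly for $b$ bounded in $C^2$. As $\nu\to\infty$, (2.3) gives
$$
\Re\zeta_{\omega_*}\sim L\eta_0,\qquad\Im\zeta_{\omega_*}\sim\alpha_* . \tag{4.6}
$$
When we use such waveforms for $\ell=\infty$, we first pass to a finite window with $\ell\ge\nu$ as large as we like. This leaves $\Theta$ unchanged and does not increase $N(\alpha)$.

**Lemma 4.2.** *If $\nu$ is sufficiently large, then $N(\alpha)\ge c\min\{h^{-1},N_0(\alpha)\}$ for every $\alpha>0$.*

*Proof.* Fix nonzero $b\in C_c^\infty(0,1)$ and $v\in C_c^\infty(\Omega)$. Take $x_j=e^{i\omega_*j}b(j/\ell)\,v$ and $s=\Im\zeta_{\omega_*}$. By (2.2), (4.5) and (4.6), $\|\mathcal Bx\|\le C\eta_0\|x\|$. This is at most $\frac12|a|\,\|x\|$ for large $\nu$. Moreover $\kappa\eta_0\asymp1/N_0$ and $\|Hu\|\le Ch^2\|u\|$. If $\alpha\ge h$, then (4.4) with the upper sign gives $1/N\le C(1/N_0+h)$.

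If $\alpha<h$, replace $x$ by $\Pi x$, where $\Pi$ multiplies by $(-1)^{(p_1+\dots+p_d)/h}$. We have $S\Pi=-\Pi S$ and $H\Pi=\Pi(4dI-H)$. The bound on $\mathcal Bx$ therefore persists, and now $\|u-Hu/(4d)\|\le Ch^2\|u\|$. Use the lower sign in (4.4), with $z=u/(4d)$ in (4.3). $\square$

**The leading constant.** If $m=1$, the next two theorems require
$$
\Re\,\delta\ge\gamma|\delta|^2\quad\text{on the unit circle.} \tag{4.7}
$$
Backward Euler satisfies this with equality.

**Theorem 4.1.** *Let the flow be non-trapping and non-grazing, and assume (4.7) if $m=1$. Consider any sequence of problems and parameters for which $\ell\to\infty$ (or $\ell=\infty$) and*
$$
\Theta\to0,\qquad\eta_0\to0,\qquad\frac{(1+R^2)\eta_0+\Theta\alpha_*^2}{\alpha^2}\to0 . \tag{4.8}
$$
*Then*
$$
N(\alpha)\sim N_0(\alpha)=\frac{\Theta}{2h^2}\Big(\alpha+\frac{\alpha_*^2}{\alpha}\Big).
$$

*Proof.* The hypotheses imply
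$$
h\to0,\qquad\frac{\eta_0}\alpha\to0,\qquad N_0\to\infty,\qquad\frac{\alpha N_0}{1+R^2}\to\infty,\qquad\frac{h^2N_0}\alpha\to0. \tag{4.9}
$$

**Upper bound.** Fix $\varepsilon\in(0,1]$. For a frequency $\omega$, put $y=\Re\zeta_\omega/\eta_0=\nu\,\Re\,\delta(e^{-i\omega})$. Then
$$
|\zeta_\omega|^2=\chi(\omega)\,\alpha_*^2\,(y/L)^{1/m},\qquad\chi=\frac{|\delta|^2}{(\Re\,\delta/\gamma)^{1/m}},
$$
where $\chi$ is continuous and $\chi(0)=1$. By concavity, $(y/L)^{1/m}\le G(y):=1+(y-L)/(mL)$. We claim that eventually, for all $\omega$,
$$
\alpha^2+|\zeta_\omega|^2\le(1+\varepsilon)\big(\alpha^2+\alpha_*^2G(y)\big). \tag{4.10}
$$
This is clear where $\chi\le1+\varepsilon$, which by (4.7) covers the case $m=1$. Elsewhere $m\ge2$ and $|\omega|\ge c$, so $y\ge c\nu$. If $y$ exceeds a suitable constant, then $\chi\,(y/L)^{1/m}\le G(y)$. If it does not, then $\nu\le C$ and $|\zeta_\omega|\le C\eta_0=o(\alpha)$. This proves the claim.

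Put $\alpha_1^2=\alpha_*^2+\varepsilon\alpha^2$ and $M=mL(1+\alpha^2/\alpha_1^2)-L$. Then $M$ is positive and bounded, and
$$
\alpha^2+\alpha_1^2G(y)=(\alpha^2+\alpha_1^2)\frac{M+y}{M+L}.
$$
Since $\alpha^2+\alpha_1^2\le2(1+\varepsilon)\alpha\eta_0N_0$, inequality (4.10) gives
$$
\frac{2\alpha\eta_0(M+y)}{\alpha^2+|\zeta_\omega|^2}\ge\frac{M+L}{(1+\varepsilon)^2N_0}\qquad\text{for all }\omega. \tag{4.11}
$$

Suppose first that $\Theta=T_*/q$. We apply Lemma 3.2 at $\zeta_\omega$ with $\eta=M\eta_0$. This is allowed by (4.8) and $\eta_0/R=2h/T_*$. The first term in (3.1) is $(1+\varepsilon)M$. For $k=O(N_0)$, the last term is $O(h^2N_0/\alpha)=o(1)$.

Suppose next that $\Theta=\ell\Delta t$. We conjugate $\mathcal K$ by $\operatorname{diag}(e^{-Mj/\ell})$, whose condition number is at most $e^M$. This replaces $\zeta_\omega$ in (2.4) by
$$
\zeta'=\mu\,\delta(e^{-M/\ell-i\omega})=\zeta_\omega+M\eta_0\big(1+O(|\omega|+1/\ell)\big).
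$$
Either $|\omega|\le\ell^{-1/(4m)}$ or $y\ge c\,\ell^{1/2}$. Hence, uniformly in $\omega$, we have $\Re\zeta'\sim\eta_0(M+y)$ and $\alpha^2+|\zeta'|^2\sim\alpha^2+|\zeta_\omega|^2$. We apply Lemma 3.2 at $\zeta'$ with $\eta=0$.

In both cases, (4.9) and (4.11) show that eventually $g\ge(M+L)/((1+\varepsilon)^4N_0)$ for all $\omega$. For $k=1+\lceil(1+\varepsilon)^5N_0\rceil$, we conclude that
$$
\ln\|\mathcal K^k\|\le(1+\varepsilon)M-(1+\varepsilon)(M+L)+o(1)<-L .
$$
Since $\varepsilon$ is arbitrary, $\limsup N/N_0\le1$.

**Lower bound.** By passing to subsequences, we may assume that $\nu\to\infty$ or that $\nu$ is bounded. In the first case put $\omega=\omega_*$ and $y_0=L$. In the second put $\omega=y_0=0$, and note that $\alpha_*=O(\eta_0)=o(\alpha)$. With $s=\Im\zeta_\omega$, both cases give
$$
\omega\to0,\qquad\Re\zeta_\omega=(y_0+o(1))\eta_0,\qquad\Delta\tau:=\kappa\eta_0\sim1/N_0 .
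$$

Fix $\vartheta\in(0,1)$. Since the flow is non-grazing, there is a nonzero $v_0\in C_c^\infty(\Omega)$ whose support stays in $\Omega$ under $\Phi_t$ for $0\le t\le\vartheta T_*$. Let $v_t$ solve $\partial_tv_t+\mathcal Av_t=0$. Its $L^2$ norm is constant, because $\mathcal A$ is skew-symmetric. Fix a nonzero $b\in C_c^\infty(0,1-\vartheta)$, and define the moving wave packet
$$
x(\tau)_j=e^{-y_0\tau}e^{i\omega j}\,b\Big(\frac{j-\nu\tau}{\ell}\Big)\,v_{q\Theta\tau},\qquad0\le\tau\le\vartheta .
$$
Because $\nu\le\ell$ and $q\Theta\le T_*$, the packet stays inside the window and the domain, and its $\tau$-derivatives are uniformly bounded. By (2.2) and (4.5), uniformly in $\tau$,
$$
\mathcal Bx=-\eta_0\,\partial_\tau x+o(\eta_0),\qquad\mathcal B\,\partial_\tau x=O(\eta_0).
$$
For $u(\tau)=(aI+\mathcal B)x(\tau)$, the same formulas and the convergence of Riemann sums give
$$
\|Hu(\tau)\|\le Ch^2|a|,\qquad\|u(\tau)\|=|a|\big(e^{-y_0\tau}\|b\|_{L^2}\|v_0\|_{L^2}+o(1)\big).
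$$

Apply (4.2) to $x(\tau)$ and $x(\tau+\Delta\tau)$. Its three terms are $o(|a|\Delta\tau)$, $O(\eta_0\Delta\tau)$ and $O(|a|h^2/\alpha)$. By (4.9), all are $o(|a|\Delta\tau)$. Telescoping over $k=\lfloor\vartheta/\Delta\tau\rfloor$ steps gives
$$
\|\mathcal K^ku(0)-\lambda^ku(k\Delta\tau)\|=o(|a|).
$$
Therefore $\|\mathcal K^k\|\ge e^{-\vartheta L}-o(1)>e^{-L}$ eventually. It follows that $\liminf N/N_0\ge\vartheta$, and we let $\vartheta\to1$. $\square$

**Theorem 4.2.** *Let the flow and the formula be as in Theorem 4.1. Suppose that*
$$
\Theta\to0,\qquad\eta_0\to0,\qquad\frac{1+R^2}{\eta_0N_*^2}\to0,\qquad hN_*\to0 .
$$
*Then*
$$
\min_{\alpha>0}N(\alpha)\sim N_*=(L/\gamma)^{1/(2m)}\,\nu^{\,1-1/(2m)} .
$$
*Moreover, $N(\alpha)\sim N_*$ if and only if $\alpha\sim\alpha_*$.*

*Proof.* The hypotheses force $N_*\to\infty$, and hence $\ell\ge\nu\to\infty$. It suffices to consider sequences with $\alpha/\alpha_*\to t\in[0,\infty]$. If $t>0$, then (4.8) holds, and $N(\alpha)/N_*\to(t+1/t)/2$. If $t=0$, then Lemma 4.2 and $hN_*\to0$ give $N(\alpha)/N_*\to\infty$. $\square$

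**Remark 4.1.** Let the flow and the formula be as in Theorem 4.1, and let $\ell\Delta t\ge T_*/q$. Fix $R$ and let $h\to0$.

- For fixed $\mu$, Theorem 4.2 applies to every formula with $m\ge2$. For BDF2 the optimal count is asymptotic to $(4L)^{1/4}\nu^{3/4}$.
- For backward Euler, it applies when $\mu\to\infty$ and $\mu h\to0$. The optimal count is then asymptotic to $\sqrt{2L\nu}$.
- For fixed $\mu$ and the parameter $\alpha=qh/2$ used in [16], Theorem 4.1 gives $N\sim T_*/(4h)$ for *every* $L$. Thus $\|\mathcal K^k\|$ stays near one for almost $T_*/(4h)$ iterations and then drops abruptly, although the spectral radius stays away from one.

**The order of the optimal count.** Without the leading constant, we can remove the restrictions on the parameters.

**Theorem 4.3.** *Let the flow be non-trapping and let $\ell=\infty$. Uniformly for small $h$, all $q\ge1$ and all $\Delta t>0$,*
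$$
\min_{\alpha>0}N(\alpha)\asymp\min\left\{\frac1h,\ \ \frac1{h\sqrt q}+\sqrt q+\Big(\frac1{q\Delta t}\Big)^{1-\frac1{2m}}\right\}. \tag{4.12}
$$

*Proof.* **Upper bound.** The choice $\alpha=h$ gives $N\le C/h$. This suffices if $qh^2\ge1$. Otherwise take
$$
\alpha=\sqrt{(1+R^2)\,qh^2}+(qh^2)^{1/(2m)}\mu^{1-1/(2m)} .
$$
Since $qh^2\le\min\{1,4R^2\}$, Theorem 3.1 holds with $\eta\ge cqh^2$. It gives $N\le C\alpha/(qh^2)$, which has the order of the sum in (4.12).

**Lower bound.** We show that $N(\alpha)\ge c\min\{h^{-1},Z\}$ for each of the three summands $Z$. For the third, this follows from Lemma 4.2 and $N_0\ge N_*$ when $\nu$ is large, and from $N\ge1$ otherwise.

For the other two we use oscillations in space. Choose $p_0\in\Omega$ with $w(p_0)\ne0$, and consider the equation
$$
\sum_jw_j(p)\,\frac{\sin(\theta\,\partial_j\psi)}{\theta}=1
$$
for a real function $\psi(p,\theta)$. It is smooth through $\theta=0$, where it reads $w\cdot\nabla\psi=1$. The Cauchy problem with $\psi=0$ on the hyperplane through $p_0$ normal to $w(p_0)$ is noncharacteristic at $(p_0,0)$. By the method of characteristics [7, Section 3.2], it has a smooth solution on $U\times[0,\theta_0]$, for some neighborhood $U\subset\Omega$ of $p_0$ and some $\theta_0>0$.

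Fix a nonzero $v\in C_c^\infty(U)$. Take $x=e^{i\theta\psi/h}v$ and $s=2R\theta$. The function $R^{-1}e^{-i\theta\psi/h}Sx$ is smooth in $(p,\theta,h)$ up to $h=0$, where it equals $2i\theta v$. Hence
$$
(S-isI)x=Rh\,e^{i\theta\psi/h}v_1,
$$
where $v_1$ and its derivatives are bounded. For $C_1h\le\theta\le\theta_0$ with $C_1$ large, (4.4) therefore applies. In it, $u=a\,e^{i\theta\psi/h}v_2$, where $v_2$ and its derivatives are bounded. Thus
$$
\kappa\frac{\|\mathcal Bx\|}{\|x\|}\le C\min\Big\{\frac\alpha{q\theta^2},\frac h\theta\Big\},\qquad\frac{\|(Q(H)-I)u\|}{\|u\|}\le C\frac{\theta^2}\alpha . \tag{4.13}
$$

First take $\theta=\theta_0$. By the equation for $\psi$, the function $\Lambda(\theta_0\nabla\psi)$ does not vanish. For $z=u/\Lambda(\theta_0\nabla\psi)$, Taylor's formula gives $\|u-Hz\|\le Ch\|u\|$. The lower sign in (4.4), together with (4.3) and $q\ge1$, yields
$$
1/N\le C(\alpha+h).
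$$
This finishes the proof if $\alpha\le h$, so assume that $\alpha>h$. Then $N\ge c/\alpha$. Also
$$
\|K(0)v-v\|\le\tfrac2\alpha(\|Hv\|+\|Sv\|)\le C\tfrac{qh^2}\alpha\|v\|,
$$
and telescoping gives $N\ge c\alpha/(qh^2)$. Multiplying the two bounds gives $N\ge c/(h\sqrt q)$.

Finally, let $\theta$ be the point of $[C_1h,\theta_0]$ nearest to $\theta_1=\alpha^{1/2}q^{-1/4}$, and use (4.4) and (4.13).

- If $\theta=\theta_1$, then $1/N\le Cq^{-1/2}$.
- If $\theta_1>\theta_0$, then $1/N\le C(h+1/\alpha)\le C(h+q^{-1/2})$.
- If $\theta_1<C_1h$, then $\alpha/(q\theta^2)\le\theta^2/\alpha\le Ch$, and so $1/N\le Ch$.

In every case $N\ge c\min\{h^{-1},\sqrt q\}$. $\square$

**Remark 4.2.** In the setting of Theorem 4.3:

- For fixed $R$ and $\mu$, the optimal count has order $h^{-1+1/(2m)}$.
- No choice of $q$, $\Delta t$ and $\alpha$ gives fewer than $ch^{-1/2}$ iterations. Attaining this order requires $R\asymp1$.
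- The optimal count returns to order $h^{-1}$ if $q\ge h^{-2}$, or if $q\Delta t\le h^{2m/(2m-1)}$. The second threshold marks the transition to the continuous-time behavior of Theorem 2.1.

## 5. The numerical examples revisited

We report no new computations, but compare the theory with the data in [16]. There $T_*=1$, $h=1/(n+1)$ and $\alpha=qh/2$.

### 5.1. The 1-dimensional case

Table 1 of [16] lists spectral radii between $0.63$ and $0.70$ for $n=64$ and $q=100,1000$. They were computed for continuous frequencies up to $2000$, which means $|\zeta|\le2000h^2<0.48$. This lies in the range $|\zeta|\le\alpha$ of Theorem 3.1, where the spectral gap is independent of the mesh. By Theorem 2.1, the true continuous-time radii are the values $\sigma(\alpha)=0.9939$ and $0.9994$ in the same table. The difference is caused by truncating the frequency axis.

### 5.2. The 2-dimensional case

For backward Euler, (4.1) becomes
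$$
N_0=\frac{q\Theta}{4h}+\frac{2hL}{q\Delta t}.
$$
The table below shows the counts from Tables 5–10 of [16], followed in parentheses by $N_0$ for $e^{-L}=10^{-5}$. Those runs measure the residual for one initial error and use only $\ell=5$ time levels. They are outside the hypotheses of Theorem 4.1, so the comparison is only indicative.

| $\Delta t$ | $q$ | $n=255$ | $n=511$ | $n=1023$ |
|---|---|---|---|---|
| $10^{-4}$ | 2000 | 106 (64) | 155 (128) | 272 (256) |
| $10^{-4}$ | 3000 | 126 (64) | 171 (128) | 281 (256) |
| $10^{-5}$ | 2000 | 30 (11) | 47 (15) | 91 (27) |
| $10^{-5}$ | 3000 | 45 (13) | 69 (21) | 132 (39) |
| $10^{-6}$ | 2000 | 35 (46) | 17 (24) | 14 (14) |
| $10^{-6}$ | 3000 | 23 (31) | 13 (17) | 15 (11) |

In the first two rows the window covers the exit time, and the ratio of the count to $1/(4h)$ falls to about $1.1$. In the middle rows $\Theta$ is set by the five-level window, and $N_0$ is too small by a factor of about three. In the last two rows the second term of $N_0$ dominates. That term is proportional to $h$, which is consistent with the decrease under mesh refinement noticed in [16].

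## 6. Conclusions

Convection does not improve the worst-case convergence of the continuous-time WR-HSS method. After a dissipative time discretization, a non-trapping flow gives a spectral radius bounded away from one, for fixed $\alpha$ and fixed mesh Reynolds and Courant numbers. The iteration count is nevertheless governed by the exit time of the flow and the dissipation order of the formula. We have found its optimal order on the infinite window. In the ranges of Theorems 4.1 and 4.2, we have also found its leading constant and the optimal parameter.

Three cases are not settled here: the optimal leading constant for backward Euler at fixed Courant number, the sharp count on windows with a bounded number of levels, and the spectral radius for trapping flows without stagnation points.
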